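# Discrete total variation under the multinomial: the law of largest expectation and a transition at $N=n^2/48$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim\mathrm{Mult}(N;\mathbf p)$ be a histogram on $n$ ordered bins, and let $d_{\mathbf p}$ be the discrete total variation of $X-N\mathbf p$. We determine the laws that maximize $\mathrm E(d_{\mathbf p})$ as $n\to\infty$ and $N/n\to\infty$. The maximizer has a sharp transition at $N=n^2/48$. Below this sample size it is asymptotically a comb with every second bin empty; above it, it is asymptotically uniform. In both phases almost all expected differences $N(p_{j+1}-p_j)$ are close to half-integers. We identify the boundary layers of the uniform phase and the wall that an even number of bins forces in the comb phase. The transition takes place in a window $N=n^2/48+O(n)$, where the envelope of the comb solves a nonlocal variational problem. We solve this problem explicitly. Its maximizers are polygons whose slopes are integer multiples of $24$, and they depend on the parity of $n$.

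**Keywords:** discrete total variation; multinomial distribution; least favorable distribution; mean absolute deviation; Edgeworth expansion; lattice correction; phase transition.

## 1. Introduction

Banić and Elezović introduced the discrete total variation of a histogram as a smoothness score [1] and made it the statistic of the comb test [2, 3]. They computed its expectation under the uniform law in [4]. In [5] they treated a general law, for which the statistic is
$$
d_{\mathbf p}=\sum_{j=1}^{n-1}\bigl|X_{j+1}-X_j-N(p_{j+1}-p_j)\bigr| .
$$
In these papers the law is given. Here we ask which law produces the roughest sampling noise, that is, which $\mathbf p$ attains
$$
M(n,N)=\max_{\mathbf p}\mathrm E(d_{\mathbf p}).
$$
This is the largest null mean of the comb test, and $M(n,N)/N$ is the worst-case risk of the empirical distribution in the discrete total variation norm.

The classical counterpart is the worst-case $\ell_1$ risk, studied by Kamath, Orlitsky, Pichapati and Suresh [13] and by Han, Jiao and Weissman [12]. There, for fixed $n$, strict concavity singles out the uniform law at leading order. Our problem is degenerate at that order. For large $n$ the leading term depends only on the sums $p_j+p_{j+1}$, so the uniform law ties with combs of every amplitude. The tie is broken by corrections of the kind found in [5, Theorem 4.3]. That theorem concerns fixed $n$ and interior laws, whereas the competition occurs when $n$ grows with $N$ and involves empty bins. We know of no earlier treatment of the maximization.

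To state the results, put $m=n-1$ and
$$
\alpha=\frac{m^2-48N}{m},\qquad h=\frac{m}{48N}-\frac1m,\qquad \gamma=\sqrt{32|h|}.
$$
We describe a law by its *envelope* $(v_j)$, defined by
$$
p_j=\frac{1+(-1)^jv_j}{m}.
$$
Thus $v_j\approx0$ on a flat stretch, and $v_j\approx\pm1$ on a comb with alternate bins empty. Theorem 3.4 gives
$$
M(n,N)=2\sqrt{\frac{Nm}{\pi}}\,\Bigl[1+h_++o\Bigl(\frac nN+\frac1n\Bigr)\Bigr],\qquad h_+=\max(h,0).
$$
It also shows that every maximizer is asymptotically uniform if $\alpha\to-\infty$, and asymptotically a comb with alternate bins empty if $\alpha\to+\infty$. Theorem 5.1 gives the next term and the envelope, uniformly in $j$. Theorem 6.3 does the same when $\alpha$ has a finite limit. For even $n$, for example, $|v_j|$ is then close to a constant $c$ on at least $11/12$ of the bins in the limit, where
$$
c^2=\frac{9\alpha+104}{222}\quad\text{truncated to }[0,1].
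$$

The per-edge coefficients that we use are those of [5, Lemma 4.1]. Their binomial case goes back to De Moivre (see [9]) and Frame [11], and is developed fully in [10]. The lower bound for the cost of a wall is the argument of Modica and Mortola [14]. Parity-dependent boundary layers and walls are known for chains of atoms [7, 8], and §6 follows the usual compactness and recovery scheme of that literature.

The argument has four parts after the preliminaries of §2. In §3 we state the per-edge expansion and deduce the transition. The expansion is proved, with the uniformity we need, in §4. The two phases are described in §5 and the critical window in §6. All limit theorems assume $n\to\infty$ and $N/n\to\infty$, and Theorem 5.1 also assumes $N/n^{5/3}\to\infty$. The range $N=O(n)$ is not treated.

## 2. Edge variables: basics

This section fixes the scales and the coordinates of an edge, and rewrites the expectation exactly in these coordinates.

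### 2.1 Scales and coordinates

Put
$$
T=\frac{2N}{m},\qquad \omega=\frac1T+\frac1m,\qquad\text{so that}\qquad h=\frac1{24T}-\frac1m=\frac{\alpha}{48N}.
$$
Limits are taken along sequences $(n,N)$ with $\omega\to0$, and estimates involving $\omega$ are asserted for small $\omega$. We often use $|h|\le\omega\le m\omega^2$, as well as
$$
\omega\asymp\frac1m\ \text{ and }\ |h|\asymp|\alpha|\omega^2\quad\text{if }\ \frac12\le\frac{48N}{m^2}\le2,\qquad |h|\asymp\omega\quad\text{otherwise}. \tag{2.1}
$$

Let $x_j=Np_j$ be the expected counts. For the edge $j\in\{1,\dots,m\}$ define
$$
t_j=x_j+x_{j+1},\qquad \tau_j=t_j/N,\qquad r_j=\sqrt{t_j/T},\qquad \rho_j=r_j-1,
$$
$$
\delta_j=x_{j+1}-x_j,\qquad u_j=(-1)^{j+1}\delta_j/t_j,\qquad \eta_j=\{\delta_j\}-\tfrac12 .
$$
Here $\{\cdot\}$ is the fractional part, and $u_j=0$ if $t_j=0$. We call $u_j\in[-1,1]$ the *contrast* of the edge, and we call the edge *locked* if $\eta_j=0$. Note that $\tau_j=2r_j^2/m$. The centered difference $\tilde D_j=X_{j+1}-X_j-\delta_j$ has variance
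$$
\sigma_j^2=t_j(1-u_j^2\tau_j).
$$

### 2.2 An exact decomposition

Define $f_j$ and $F$ by
$$
\mathrm E|\tilde D_j|=\sqrt{2T/\pi}\;f_j,\qquad \mathrm E(d_{\mathbf p})=2\sqrt{\frac{Nm}{\pi}}\,\Bigl[1+\frac{F(\mathbf p)}m\Bigr].
$$
Then $F=\sum_jf_j-m$. It is continuous on the simplex, so maximizers exist.

**Lemma 2.1 (Envelope and decomposition).** *For every law, every edge $j$ and $i\in\{j,j+1\}$,*
$$
|v_{j+1}-v_j|=2|r_j^2-1|,\qquad |v_i-u_j|\le2|r_j^2-1|. \tag{2.2}
$$
*Moreover, with $\beta=(x_1+x_n)/(2T)$,*
$$
F=-\beta-\frac12\sum_j\rho_j^2+\sum_j(f_j-r_j). \tag{2.3}
$$

*Proof.* For $i=j,j+1$ the definitions give $1+(-1)^iv_i=r_j^2\bigl(1+(-1)^iu_j\bigr)$. Each of these two identities gives the inequality in (2.2), and their sum gives the equality. For (2.3), sum $r_j=\frac12(1+r_j^2)-\frac12\rho_j^2$ and use $\sum_jr_j^2=m-2\beta$. ∎

## 3. The transition at $N=n^2/48$

This section estimates the last sum in (2.3), first for an arbitrary law and then for suitable trial laws. The input is the following form of the expansion of [5], in which the edge index is suppressed.

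**Lemma 3.1 (Per-edge expansion).** *Suppose $t\ge1$ and $\tau\le\frac12$. Then*
$$
\sqrt{\frac\pi2}\,\mathrm E|\tilde D|=\sigma+\frac1\sigma\Bigl(\frac{\nu_3^2-\nu_4+1}{24}-\frac{\eta^2}2\Bigr)+O(\sigma^{-3}), \tag{3.1}
$$
*where $\nu_3^2$ and $\nu_4$ are smooth functions of $(u,\tau)\in[-1,1]\times[0,\frac12]$, given in (4.4). With $\varepsilon=1/t+\tau$,*
$$
\sqrt{\frac{\pi}{2t}}\,\mathrm E|\tilde D|=1+u^2\Bigl(\frac1{24t}-\frac\tau2\Bigr)-\frac{\eta^2}{2t}+Q+O\bigl(|\eta|\varepsilon^2+\varepsilon^3\bigr), \tag{3.2}
$$
$$
Q=\frac{36u^2-35u^4}{1152\,t^2}+\frac{(6-6u^2+5u^4)\,\tau}{48\,t}-\frac{u^4\tau^2}{8}.
$$
*The implied constants are absolute, and one of the two bins may be empty.*

The proof is given in §4. On an edge with $|\rho_j|\le\frac12$, formula (3.2) yields
$$
f_j-r_j=hu_j^2-\frac{\eta_j^2}{2Tr_j}+O\bigl(\omega|\rho_j|+\omega^2\bigr). \tag{3.3}
$$

*Where 48 comes from.* Contrast has two opposite effects in (3.2). It lowers the variance, because the sample size is fixed, and this costs $u^2\tau/2$. It also skews the edge difference, and this gains $u^2/(24t)$. With $\tau\approx2/n$ and $t\approx2N/n$, the two balance at $N=n^2/48$. The lattice term has the same order, but it can be removed by changing each expected count by a bounded amount.

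Define the *deficit* $\Delta(\mathbf p)=mh_+-F(\mathbf p)$, its minimum $\Delta^*$, and the potential
$$
U(u)=h_+-hu^2=\begin{cases}|h|\,u^2,&h\le0,\\ h\,(1-u^2),&h>0.\end{cases}
$$

**Lemma 3.2 (Deficit of an arbitrary law).** *Fix $\zeta\in(0,1)$. For small $\omega$, every law satisfies*
$$
\Delta\ge\beta+\sum_j\Bigl[\frac{1-\zeta}2\rho_j^2+U(u_j)+\frac{\eta_j^2}{3T}\Bigr]-C_\zeta\,m\omega^2 .
$$

*Proof.* By (2.3) it suffices to show that
$$
f_j-r_j\le hu_j^2-\frac{\eta_j^2}{3T}+\frac\zeta2\rho_j^2+C_\zeta\omega^2 .
$$
For $|\rho_j|\le\frac12$ this follows from (3.3). For $|\rho_j|>\frac12$ it is enough that $f_j-r_j\le o(1)\rho_j^2$ uniformly, since $h$ and $1/T$ tend to zero. Jensen's inequality gives $f_j\le2r_j$, and there are three cases.

- If $t_j<1$, then $f_j\le2T^{-1/2}$.
- If $t_j\ge1$ and $\tau_j\le\frac12$, then (3.1) gives $f_j\le r_j+CT^{-1/2}$.
- If $\tau_j>\frac12$, then $r_j>\sqrt m/2$, so $f_j\le2r_j=o(\rho_j^2)$. ∎

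For a function $w:[1,n]\to[-1,1]$ put
$$
\mathcal E(w)=\int_1^n\Bigl[\frac{w'(s)^2}{32}+U(w(s))\Bigr]ds,
\qquad\text{and let}\qquad
\Lambda=\begin{cases}1/16,&h\le0,\\ 0,&h>0,\ n\text{ odd},\\ \pi/32,&h>0,\ n\text{ even}.\end{cases}
$$
The *wall profile* is $\Theta(y)=-\sin y$ for $|y|\le\pi/2$ and $\Theta(y)=-\operatorname{sgn}y$ otherwise.

**Lemma 3.3 (Rounding and trial laws).**

*(i) If a law has $\max_j|\rho_j|\le\frac14$, there is a law $\mathbf p'$ with $\max_j|x_j'-x_j|\le3$ and with all but at most two edges locked.*

*(ii) $\Delta^*\le\Lambda\gamma+O(m\omega^2)$.*

*Proof.* (i) Round each $x_j$ up to the set $j/2+\mathbb Z$. This locks every edge and adds mass less than $n$. Each of $\lfloor n/2\rfloor$ disjoint edges contains a bin with $x_j\ge T/4\ge3$. Remove $3$ from such bins in turn until the excess is less than $3$, and remove the rest from one more of them. Only the edges at this last bin can be unlocked.

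(ii) Rounding changes $\beta$, $\rho_j$ and $u_j$ by $O(1/T)$. Hence (2.3) and (3.3) give, for any law as in (i),
$$
\Delta^*\le\Delta(\mathbf p')\le\beta+\sum_j\Bigl[\frac12\rho_j^2+U(u_j)+C\omega|\rho_j|\Bigr]+Cm\omega^2. \tag{3.4}
$$

We choose $w$ with $w(1)=1$ and $w(n)=(-1)^m$. If $m\gamma\le\pi$, take $w$ affine, so that $\mathcal E(w)=O(1/m)$. If $m\gamma>\pi$, choose as follows.

- For $h<0$, solve $w''=\gamma^2w$. Then $\mathcal E(w)$ is $\frac\gamma{16}\tanh\frac{m\gamma}2$ or $\frac\gamma{16}\coth\frac{m\gamma}2$, and both equal $\frac\gamma{16}+O(1/m)$.
- For $h>0$ and odd $n$, take $w\equiv1$, with $\mathcal E(w)=0$.
- For $h>0$ and even $n$, take $w(s)=\Theta\bigl(\gamma(s-\frac{n+1}2)\bigr)$, with $\mathcal E(w)=\pi\gamma/32$.

In every case $\mathcal E(w)\le\Lambda\gamma+O(1/m)$, $\int|w'|\le2$ and $\sup|w'|=O(\sqrt\omega)$.

Let $p_j$ be proportional to $1+(-1)^jw(j)$. Then $\beta=0$, and the normalizing constant is $m+O(1)$. With $e_j=|w(j+1)-w(j)|$ we get $|\rho_j|=e_j/4+O(e_j^2+1/m)$. Therefore
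$$
\sum_j|\rho_j|=O(1),\qquad \frac12\sum_j\rho_j^2\le\frac1{32}\int w'^2+O(\omega).
$$
On $[j,j+1]$ we have $|u_j-w|\le C\int_j^{j+1}|w'|$, so $\sum_jU(u_j)=\int U(w)+O(|h|)$. Substitution in (3.4) proves (ii). ∎

**Theorem 3.4 (The transition).** *As $n\to\infty$ and $N/n\to\infty$,*
$$
M(n,N)=2\sqrt{\frac{Nm}\pi}\,\Bigl[1+h_++O\Bigl(\frac\gamma m+\omega^2\Bigr)\Bigr].
$$
*Every sequence of maximizers has the following properties.*

*(i) If $\alpha\to-\infty$, then $\sum_j|p_j-1/n|\to0$.*

*(ii) If $\alpha\to+\infty$, then $\sum_j\min(p_j,p_{j+1})\to0$ and $\sum_j|p_j+p_{j+1}-2/m|\to0$.*

*(iii) In all cases, $\frac1m\sum_j\bigl(\{N(p_{j+1}-p_j)\}-\frac12\bigr)^2\to0$.*

*Proof.* Lemma 3.2 with $\zeta=\frac12$ and Lemma 3.3 give $\Delta^*=O(\gamma+m\omega^2)$, which is the formula for $M$. For a maximizer they also give
$$
\beta+\sum_j\Bigl[\rho_j^2+U(u_j)+\frac{\eta_j^2}T\Bigr]=O(\gamma+m\omega^2). \tag{3.5}
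$$
In particular $\frac1m\sum\rho_j^2\to0$, and hence $\frac1m\sum|r_j^2-1|\to0$. This is the second assertion of (ii).

If $|\alpha|\to\infty$, then $\omega^2=o(|h|)$ by (2.1), and $\gamma/m\le\gamma\omega=o(|h|)$. Thus $\sum U(u_j)=o(m|h|)$. For $h<0$ this says that $\frac1m\sum u_j^2\to0$. By (2.2), $\frac1m\sum|v_j|\to0$, which gives (i). For $h>0$ it says that $\frac1m\sum(1-u_j^2)\to0$. Since $\min(p_j,p_{j+1})=r_j^2(1-|u_j|)/m$, (ii) follows.

For (iii), suppose first that $T\le m$. Then (3.5) gives $\frac1m\sum\eta_j^2=O(\gamma+1/T)\to0$. If $T>m$, the right side of (3.5) tends to zero, so $\max|\rho_j|\to0$ and we may round the maximizer. By (3.1),
$$
f_j-r_j=G(r_j,u_j)-\frac{\eta_j^2}{2\sigma_j\sqrt T}+O(T^{-2}),
$$
where, with $\tau=2r^2/m$,
$$
G(r,u)=r\bigl(\sqrt{1-u^2\tau}-1\bigr)+\frac{\nu_3^2-\nu_4+1}{24\,Tr\sqrt{1-u^2\tau}}.
$$
The gradient of $G$ is $O(\omega)$ for $|r-1|\le\frac12$. So (2.3) gives
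$$
0\ge F(\mathbf p')-F(\mathbf p)\ge\frac1{3T}\sum_j\eta_j^2-\frac CT\Bigl(1+\sum_j|\rho_j|+m\omega\Bigr),
$$
and therefore $\sum\eta_j^2=o(m)$. ∎

*Remark 3.5 (Other arrangements of the bins).* Let the bins be the vertices of a regular bipartite graph with $E$ edges, such as an even cycle (the cyclic statistic of [6]) or a discrete torus with even sides. Replace $m$ by $n$ in $T$, $h$ and $\omega$. Regularity gives $\sum_er_e^2=E$, so (2.3) holds with $\beta=0$, and the proof of Lemma 3.2 applies edge by edge. As trial laws, take the uniform law and the uniform law on one side of the graph. Round one side to integers and the other to half-integers, as in Lemma 3.3(i). The maximal expectation is therefore
$$
2E\sqrt{\frac N{\pi n}}\,\Bigl[1+\Bigl(\frac n{48N}-\frac1n\Bigr)_++O(\omega^2)\Bigr],
$$
with the same constant $48$.

## 4. Detailed proof of the per-edge expansion

We prove Lemma 3.1 by applying Laplace's method to a single Fourier integral. This makes the uniformity as $\tau\to0$ easy to verify.

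*Notation for this section.* Let $a,b$ be the probabilities of the two bins. The difference $D$ is a sum of $N$ independent increments taking the values $-1,0,1$ with probabilities $a,1-\tau,b$. Let $\psi$ be the characteristic function of an increment, $\kappa_r$ its cumulants, and $\nu_r=\kappa_r/\kappa_2$. Put $\varphi(\theta)=\mathrm Ee^{i\theta(D-\delta)}$. Since (3.2) is even in $u$, we may take $u=(b-a)/\tau$. We have $t/2\le\sigma^2\le t$.

### 4.1 Step 1: a Fourier formula

The sequence $g(k)=\mathrm E[(D-\delta)\mathbf 1\{D>k\}]$ has finite support and satisfies $g(k-1)-g(k)=(k-\delta)\Pr(D=k)$. Summation by parts gives
$$
\sum_kg(k)\,e^{i\theta(k+1/2-\delta)}=-\frac{\varphi'(\theta)}{2\sin(\theta/2)}.
$$
Since $\mathrm E|\tilde D|=2g(\lfloor\delta\rfloor)$, Fourier inversion yields
$$
\mathrm E|\tilde D|=-\frac1\pi\int_{-\pi}^{\pi}\frac{\varphi'(\theta)}{\theta}\,H(\theta)\,d\theta,\qquad
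H(\theta)=\frac{\theta e^{i\eta\theta}}{2\sin(\theta/2)}=\sum_{l\ge0}B_l\frac{(i\theta)^l}{l!}. \tag{4.1}
$$
Here $B_l$ is the $l$-th Bernoulli polynomial evaluated at $\{\delta\}$.

### 4.2 Step 2: the uniform remainder

We expand (4.1) in powers of $1/\sigma$. For complex $|\theta|\le\frac12$ we have $|\psi(\theta)-1|\le\tau(e^{1/2}-1)<\frac13$. As $\kappa_2\ge\tau/2$, the function
$$
K(\theta)=\sigma^{-2}\log\varphi(\theta)=\sum_{r\ge2}\nu_r\frac{(i\theta)^r}{r!}
$$
is analytic in this disc and bounded by an absolute constant. In particular each $\nu_r$ is uniformly bounded. The remainder estimate below is then trivial for bounded $\sigma$, so we assume that $\sigma$ is large.

For real $\theta$,
$$
|\psi(\theta)|^2=1-2\tau(1-\tau)(1-\cos\theta)-2ab(1-\cos2\theta)\le1-\tau(1-\cos\theta).
$$
The characteristic function of the centered increment has derivative at most $\kappa_2|\theta|$ in modulus. Hence $|\varphi'(\theta)|\le\sigma^2|\theta|e^{-c\sigma^2\theta^2}$ on $[-\pi,\pi]$, with an absolute $c>0$. The range $|\theta|>\sigma^{-3/4}$ thus contributes less than any power of $1/\sigma$.

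On the remaining range put $\theta=z/\sigma$, so that $|z|\le\sigma^{1/4}$. The contribution to (4.1) is
$$
\frac\sigma\pi\int\frac{-K'(\theta)}{\theta}\,H(\theta)\,e^{\sigma^2K(\theta)}\,dz .
$$
Here $\sigma^2K(\theta)+z^2/2=O(|z|^3/\sigma)$ is bounded. Taylor expansion of the three factors through order $\sigma^{-5}$ leaves a remainder $O\bigl(\sigma^{-6}(1+|z|)^{18}e^{-z^2/2}\bigr)$, with an absolute constant. We may therefore integrate the formal expansion term by term over $\mathbb R$.

### 4.3 Step 3: the coefficients

With $Z=iz$,
$$
\varphi(z/\sigma)=e^{-z^2/2}\Bigl[1+\frac{\nu_3Z^3}{6\sigma}+\frac1{\sigma^2}\Bigl(\frac{\nu_4Z^4}{24}+\frac{\nu_3^2Z^6}{72}\Bigr)+\frac{P_3}{\sigma^3}+\frac{P_4}{\sigma^4}+\frac{P_5}{\sigma^5}+\cdots\Bigr].
$$
The polynomials $P_3$ and $P_5$ are odd in $Z$, and
$$
P_4=\frac{\nu_6}{720}Z^6+\Bigl(\frac{\nu_3\nu_5}{720}+\frac{\nu_4^2}{1152}\Bigr)Z^8+\frac{\nu_3^2\nu_4}{1728}Z^{10}+\frac{\nu_3^4}{31104}Z^{12}.
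$$
The Gaussian moments give, for $r+l=2q\ge2$ and with $(-1)!!=1$,
$$
-\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{(e^{-z^2/2}Z^r)'}{z}\,Z^l\,dz=(-1)^q(l-1)(2q-3)!!. \tag{4.2}
$$
The left side equals $1$ for $r=l=0$ and vanishes for odd $r+l$. So all odd orders disappear, as do all terms with $l=1$. What remains is
$$
\sqrt{\frac\pi2}\,\frac{\mathrm E|\tilde D|}{\sigma}=1+\frac1{\sigma^2}\Bigl(\frac{\nu_3^2-\nu_4}{24}-\frac{B_2}2\Bigr)+\frac{R}{\sigma^4}+O(\sigma^{-6}), \tag{4.3}
$$
$$
R=\frac{24\nu_6-120\nu_3\nu_5-75\nu_4^2+350\nu_3^2\nu_4-175\nu_3^4}{5760}+\frac{5\nu_3^2-3\nu_4}{48}B_2-\frac{\nu_3}6B_3+\frac18B_4,
$$
in agreement with [5, Lemma 4.1].

The increment has odd moments $u\tau$ and even moments $\tau$. Therefore
$$
\nu_3=\frac{u(1-3\tau+2u^2\tau^2)}{1-u^2\tau},\qquad
\nu_4=\frac{1-3\tau-4u^2\tau+12u^2\tau^2-6u^4\tau^3}{1-u^2\tau}, \tag{4.4}
$$
while $\nu_5=u+O(\tau)$ and $\nu_6=1+O(\tau)$. Since $B_2=\eta^2-\frac1{12}$, formula (4.3) gives (3.1). Using also $B_3=O(|\eta|)$ and $B_4=\frac7{240}+O(|\eta|)$, we find
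$$
\nu_3^2-\nu_4+1=u^2+(3-3u^2+2u^4)\tau+O(\tau^2),\qquad R=\frac{36u^2-35u^4}{1152}+O(|\eta|+\tau).
$$
Substituting these and $\sigma=\sqrt{t(1-u^2\tau)}$ in (4.3) gives (3.2). ∎

## 5. The maximizer outside the critical window

The term $-\beta$ in (2.3) rewards emptying the two end bins, each of which belongs to only one edge. In the uniform phase this creates a damped comb at each end. In the comb phase with even $n$, the two ends require opposite combs, and a wall must join them.

**Theorem 5.1 (Boundary layers and the wall).** *Suppose that $n\to\infty$, $N/n^{5/3}\to\infty$ and $|\alpha|\to\infty$. Then*
$$
M(n,N)=2\sqrt{\frac{Nm}\pi}\,\Bigl[1+h_+-\bigl(\Lambda+o(1)\bigr)\frac\gamma m\Bigr].
$$
*The envelope of every maximizer satisfies the following, uniformly in $j$.*

*(i) If $\alpha\to-\infty$, then $v_j=e^{-\gamma(j-1)}+(-1)^me^{-\gamma(n-j)}+o(1)$.*

*(ii) If $\alpha\to+\infty$ and $n$ is odd, then $v_j=1+o(1)$.*

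*(iii) If $\alpha\to+\infty$ and $n$ is even, then $v_j=\Theta(\gamma(j-s_0))+o(1)$ for some $s_0\in[1,n]$ depending on the maximizer.*

*Proof.* By (2.1), the hypotheses imply $m\omega^2=o(\gamma)$, and hence $m\gamma\to\infty$. By (3.5), $\beta+\sum\rho_j^2=O(\gamma)\to0$.

Truncate each $v_j$ to $[-1,1]$, and let $w$ interpolate the truncated values linearly. By (2.2), truncation changes $v_j$ by $o(1)$, and on $[j,j+1]$
$$
|w'|\le(4+o(1))|\rho_j|,\qquad |w-u_j|\le5|\rho_j|.
$$
Since $\beta\to0$, we have $w(1)=1+o(1)$ and $w(n)=(-1)^m+o(1)$. The Cauchy–Schwarz inequality gives $\omega\sum|\rho_j|=o(\gamma)$, so
$$
\mathcal E(w)\le\sum_j\Bigl[\frac12\rho_j^2+U(u_j)\Bigr]+o(\gamma).
$$
Lemma 3.2 with arbitrarily small $\zeta$, followed by Lemma 3.3, now gives
$$
\mathcal E(w)\le\Delta^*+o(\gamma)\le(\Lambda+o(1))\gamma. \tag{5.1}
$$

Pass to the variable $y=\gamma s$, which runs over an interval of length $m\gamma$. Then $\mathcal E(w)=\frac\gamma{32}I(w)$, where
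$$
I(w)=\int(w'^2+w^2)\,dy\quad(h<0),\qquad I(w)=\int(w'^2+1-w^2)\,dy\quad(h>0).
$$
It remains to prove $I(w)\ge32\Lambda-o(1)$ and to identify $w$.

*The uniform phase.* Let $w_*$ solve $w_*''=w_*$ with the boundary values of $w$. Then $I(w_*)=2+o(1)$, and $w_*$ has the form stated in (i). Integration by parts gives $I(w)=I(w_*)+I(w-w_*)$, which proves the lower bound. By (5.1), $I(w-w_*)\to0$. The Sobolev inequality on unit intervals then gives $\sup|w-w_*|\to0$.

*The comb phase.* Put $P(w)=\int_0^w\sqrt{1-z^2}\,dz$. Since $w'^2+1-w^2\ge2|w'|\sqrt{1-w^2}$, the total variation of $P(w)$ is at most $I(w)/2$. For odd $n$, (5.1) gives $I(w)\to0$, and (ii) follows.

For even $n$, $P(w)$ decreases by $\pi/2-o(1)$ between the ends, so $I(w)\ge\pi-o(1)$. By (5.1), $I(w)\to\pi$ and
$$
\int\bigl(w'+\sqrt{1-w^2}\bigr)^2dy=I(w)-\pi+o(1)\to0.
$$
Translate so that $w(0)=0$, and extend $w$ by constants beyond the ends. These functions are equicontinuous, because $\int w'^2$ is bounded. On the limiting interval, any subsequential limit solves $w'=-\sqrt{1-w^2}$ with $w(0)=0$, and so equals $\Theta$. The boundary values force that interval to contain $[-\pi/2,\pi/2]$. Outside $[-\pi/2,\pi/2]$ only $o(1)$ of the total variation of $P(w)$ remains, so the convergence is uniform on the whole interval. ∎

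## 6. The maximizer in the critical window

When $\alpha$ is bounded, the width $1/\gamma$ of the layers is at least of order $n$, and two further effects appear. The second-order term $Q$ becomes as large as $h$. Also, on locked edges the tooth height $|\delta_j|$ can change only by whole counts, and one count per bin is now a macroscopic slope. As a result, the quadratic gradient term of $\mathcal E$ is replaced by a piecewise linear one.

### 6.1 The limit problem and its solution

Let
$$
\Psi(k)=k^2+\{k\}(1-\{k\})
$$
be the convex function that interpolates $k^2$ linearly between integers. Call $V\in H^1(0,1)$ *admissible* if $|V|\le1$, $V(0)=1$ and $V(1)=(-1)^m$. For a real parameter $\alpha$ define
$$
J_\alpha(V)=6+(\alpha+12)\int_0^1V^2-8\Bigl(\int_0^1V^2\Bigr)^2-\int_0^1\Bigl[5V^4+18\,\Psi\Bigl(\frac{V'}{24}\Bigr)\Bigr].
$$

For $z\ge0$, let $k(z)$ be the positive integer $k$ with $18k(k-1)\le z<18k(k+1)$. For $A\in\mathbb R$, put $W(v)=Av^2-5v^4$ and let $c_0$ be the maximum point of $W$ on $[0,1]$. Thus $c_0^2$ is $A/10$ truncated to $[0,1]$. For $c\in[c_0,1]$ and $W(v)\le W(c)$ write
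$$
k_c(v)=k\bigl(W(c)-W(v)\bigr),\qquad \ell(c)=1-\frac1{12}\int_c^1\frac{dv}{k_c(v)}.
$$

**Definition 6.1 ($A$-polygons).** For even $n$, put $c=c_0$. An $A$-polygon descends from $1$ to $-1$ with slope $-24k_c(V)$, and spends the remaining part of $[0,1]$ at rest at the levels $c$ and $-c$, in any proportion.

For odd $n$, let $c$ be the root of $-W'(c)\ell(c)=\frac32$ in $(c_0,1)$, or $c=1$ if there is none. The $A$-polygon descends from $1$ to $c$ with slope $-24k_c(V)$, rests at $c$, and returns symmetrically to $1$.

The sloping parts have total length at most $\frac1{12}$. They consist of finitely many segments, because $k_c$ is a step function.

**Proposition 6.2 (Solution of the limit problem).** *For each parity and each $A$, the $A$-polygons are well defined and have a common value $S(A)=\int V^2$. For each $\alpha$ the equation*
$$
A+16\,S(A)=\alpha+12 \tag{6.1}
$$
*has exactly one solution $A$, and the maximizers of $J_\alpha$ are exactly the $A$-polygons. Moreover:*

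*(i) For even $n$, $c=0$ if $\alpha\le-\frac{104}9$, $c=1$ if $\alpha\ge\frac{118}9$, and $c^2=(9\alpha+104)/222$ in between.*

*(ii) For odd $n$, $c>0$ for every $\alpha$, and $V\equiv1$ if and only if $\alpha\ge\frac{53}4$.*

*Proof.* We first maximize the local functional $I_A(V)=\int[W(V)-18\Psi(V'/24)]$. For $z\ge0$ put
$$
g(z)=\min_{k=1,2,\dots}\frac{z+18k^2}{24k}.
$$
The minimum is attained at $k(z)$. So $g(0)=\frac34$, and $g'(z)=1/(24k(z))$ away from the jumps of $k(z)$. For all real $q$,
$$
z+18\Psi(q/24)\ge|q|\,g(z). \tag{6.2}
$$
Indeed, the difference of the two sides is piecewise linear in $|q|/24$ and nonnegative at the integers. If $z>0$ is not a jump point, equality holds only for $|q|=24k(z)$.

*Even $n$.* Put $z(v)=W(c_0)-W(v)\ge0$. By (6.2),
$$
W(c_0)-I_A(V)\ge\int_0^1|V'|\,g(z(V))\ge\int_{-1}^1g(z(v))\,dv.
$$
The second inequality is an equality exactly when $V$ is monotone. Since $V'=0$ almost everywhere on each level set, equality in the first forces $V$ to spend no time at any single level with $z>0$. It then forces $|V'|=24k(z(V))$ almost everywhere on $\{z(V)>0\}$. Thus equality holds exactly for the $A$-polygons.

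*Odd $n$.* For admissible $V$ put $b=\max(c_0,\min V)$. Then $W(V)\le W(b)$, and $V$ passes at least twice through every level in $(b,1)$. The same argument gives
$$
I_A(V)\le\Phi(b):=W(b)-2\int_b^1g\bigl(W(b)-W(v)\bigr)\,dv.
$$
Equality holds exactly when $V$ descends to $b$, rests and returns, with slopes $\mp24k_b(V)$.

If $c_0=1$, the maximizer is therefore $V\equiv1$. Otherwise, on $[c_0,1]$,
$$
\Phi'(b)=W'(b)\,\ell(b)+\tfrac32 .
$$
On this interval $W'$ decreases strictly from $0$. Hence $W(b)-W(b+y)$ increases with $b$ for each $y>0$, and the substitution $v=b+y$ shows that the positive function $\ell$ is nondecreasing. So $\Phi'$ decreases strictly from $\Phi'(c_0)=\frac32$. The number $c$ of Definition 6.1 is thus well defined and is the unique maximum point of $\Phi$. By uniqueness it depends continuously on $A$.

*The nonlocal term.* We have
$$
S(A)=c^2+\frac1{12}\int\frac{v^2-c^2}{k_c(v)}\,dv,
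$$
where the integral is over $[0,1]$ for even $n$ and over $[c,1]$ for odd $n$. So $S$ is bounded and continuous. Adding the optimality inequalities for $A$ and $A'$ gives $(A-A')(S(A)-S(A'))\ge0$. The left side of (6.1) is therefore an increasing bijection of $\mathbb R$. For the solution $A$ of (6.1),
$$
J_\alpha(V)=6+8S(A)^2+I_A(V)-8\Bigl(\int V^2-S(A)\Bigr)^2 .
$$
The last term vanishes on the maximizers of $I_A$, so they are exactly the maximizers of $J_\alpha$.

*The thresholds.* For even $n$ and $0\le A\le10$ we have $A=10c^2$ and $z(v)=5(v^2-c^2)^2<36$. So $k_c\equiv1$ and $S(A)=\frac{11}{12}c^2+\frac1{36}$. Equation (6.1) becomes $222c^2=9\alpha+104$, and (i) follows because $A$ increases with $\alpha$.

For odd $n$, $\Phi'(c_0)=\frac32$ gives $c>0$. Also, $c=1$ exactly when $2A-20+\frac32\ge0$, that is, when $A\ge\frac{37}4$. In that range $S(A)=1$ and $\alpha=A+4$, which gives (ii). ∎

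### 6.2 Convergence to the limit problem

**Theorem 6.3 (The critical window).** *Let $n\to\infty$ with fixed parity, and suppose $(m^2-48N)/m\to\alpha_0\in\mathbb R$. Then*
$$
M(n,N)=2\sqrt{\frac{Nm}\pi}\,\Bigl[1+\frac{\max J_{\alpha_0}+o(1)}{m^2}\Bigr].
$$
*The envelope of every maximizer satisfies*
$$
\inf_V\ \max_j\Bigl|v_j-V\Bigl(\frac{j-1}m\Bigr)\Bigr|\to0,
$$
*where $V$ ranges over the polygons that maximize $J_{\alpha_0}$.*

*Proof.* In the window, $T=m/24+O(1)$ and $h=(\alpha_0+o(1))/m^2$. Put $s_j=(j-1)/m$ and $y_j=t_j-T$.

*Step 1 (expansion of $F$).* Call a sequence of laws *tame* if $x_1+x_n$, $\sum\eta_j^2$ and $m\sum\rho_j^2$ are bounded. Maximizers are tame, because the right side of (3.5) is $O(1/m)$. For a tame sequence $\max|\rho_j|\to0$, so $m\rho_j=(12+o(1))y_j$ uniformly, and $\sum y_j^2=O(m)$.

In (3.2) we now have
$$
m^2Q=6+12u_j^2-13u_j^4+o(1),
$$
$$
m^2r_j\Bigl(\frac1{24t_j}-\frac{\tau_j}2\Bigr)=\frac{m^2h}{r_j}+m\bigl(r_j^{-1}-r_j^3\bigr)=\alpha_0-4m\rho_j+O(m\rho_j^2)+o(1),
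$$
uniformly in $j$. The averages of $m\rho_j^2$ and of $|\eta_j|$ over the edges tend to zero. Hence (2.3) gives
$$
\begin{aligned}
mF={}&-12(x_1+x_n)-12\sum_j\eta_j^2\\
&+\frac1m\sum_j\bigl[6+(\alpha_0+12)u_j^2-13u_j^4-72y_j^2-48y_ju_j^2\bigr]+o(1).
\end{aligned}\tag{6.3}
$$

*Step 2 (upper bound).* Take a sequence of maximizers. For $1\le i\le\lfloor m/2\rfloor$ put
$$
a_i=\tfrac12(y_{2i-1}+y_{2i}),\qquad k_i=y_{2i-1}-y_{2i}=x_{2i-1}-x_{2i+1}.
$$
Interpolate the points $(s_j,v_j)$ with odd $j$ linearly, and extend by a constant on the last cell if $n$ is even. This function has slopes $mk_i/T=(24+o(1))k_i$, so it is bounded in $H^1$. Along a subsequence it converges to some $V$, weakly in $H^1$ and uniformly. By (2.2), both $v_j$ and $u_j$ equal $V(s_j)+o(1)$, uniformly in $j$. Since also $x_1+x_n=O(1)$, the limit $V$ is admissible.

Put $S=\int V^2$ and $z_i=V(2i/m)^2-S$. An unpaired last edge has $-72y_m^2-48y_mu_m^2\le8$ and $y_m=O(\sqrt m)$. As $\sum y_j=-x_1-x_n$, we get $\sum a_i=O(\sqrt m)$. Using $y_{2i-1}^2+y_{2i}^2=2a_i^2+\frac12k_i^2$, we obtain
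$$
\begin{aligned}
\frac1m\sum_j\bigl(-72y_j^2-48y_ju_j^2\bigr)&\le\frac2m\sum_i\bigl(-72a_i^2-48a_iz_i-18k_i^2\bigr)+o(1)\\
&\le\frac2m\sum_i\bigl(8z_i^2-18k_i^2\bigr)+o(1).
\end{aligned}
$$

The lattice enters through the identity $k_i=-\delta_{2i-1}-\delta_{2i}$, which gives
$$
0\le\Psi(k_i)-k_i^2\le\operatorname{dist}(k_i,\mathbb Z)\le|\eta_{2i-1}|+|\eta_{2i}| .
$$
So $k_i^2$ may be replaced by $\Psi(k_i)$ with total error $o(1)$. The step function with values $k_i$ converges weakly in $L^2$ to $V'/24$, and $\Psi$ is convex. Hence
$$
\liminf\frac2m\sum_i\Psi(k_i)\ge\int\Psi(V'/24).
$$
Also $\frac2m\sum z_i^2\to\int V^4-S^2$. By (6.3), $\limsup mF\le J_{\alpha_0}(V)$ along the subsequence.

*Step 3 (lower bound).* Let $V$ now be a maximizing polygon, and let $a$ be a step function with $\int_0^1a=0$. Divide $[0,1]$ into finitely many intervals on each of which $a$ is constant and $V$ is affine and does not change sign. These intervals divide the bins into blocks. Start from
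$$
x_j=\tfrac12\Bigl[T+a(s_j)+(-1)^j\frac m{24}V(s_j)\Bigr].
$$
Inside a block on which $V'=24k$, with $k\in\mathbb Z$,
$$
y_j=a(s_j)+(-1)^{j+1}\frac k2,\qquad \delta_j+\delta_{j+1}=(-1)^jk. \tag{6.4}
$$
All $y_j$ are bounded, $x_1$ and $x_n$ are bounded, and $x_j\ge-C$. We make three corrections.

1. On each block add $(-1)^jb$, with a bounded constant $b$ depending on the block. This preserves (6.4). Take $b$ of sign opposite to $V$ and large enough in modulus that all $x_j\ge1$. Then increase $|b|$ by less than $\frac12$ to lock one edge of the block. By (6.4), all edges inside the block are locked.

2. Set $x_1=x_n=0$. Only the two end edges and the edges between blocks can now be unlocked. Put $L=\lfloor\sqrt m\rfloor$. For each such edge $j$, add $\vartheta(1-i/L)$ to $x_{j+1+i}$ for $0\le i<L$, with $\vartheta\in[0,1)$ chosen to lock edge $j$. At the last edge use the mirror image. Afterwards $\sum\eta_j^2=O(1/L)$, and only $O(L)$ of the $y_j$ have changed, each by $O(1)$.

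3. The total mass is now $N+\frac12\sum y_j=N+O(L)$. Restore it to $N$ by adding $\lambda\min(s_j,1-s_j)$ to $x_j$, with $\lambda=O(L/m)$. This keeps every $x_j$ nonnegative. It changes $y_j$ by $o(1)$ and $\delta_j$ by $O(L/m^2)$.

The result is a tame sequence of laws with $x_1=x_n=0$, $\sum\eta_j^2\to0$ and $u_j=V(s_j)+o(1)$. By (6.3) and (6.4),
$$
mF\to\int_0^1\Bigl[6+(\alpha_0+12)V^2-13V^4-72a^2-48aV^2-18\Bigl(\frac{V'}{24}\Bigr)^2\Bigr].
$$
Let $a$ tend to $\frac13\bigl(\int V^2-V^2\bigr)$ in $L^2$. Since $V'/24$ takes integer values, the right side tends to $J_{\alpha_0}(V)$. Thus $\liminf\,m\max_{\mathbf p}F\ge\max J_{\alpha_0}$.

*Step 4 (assembly).* Step 2 applies to every subsequence of maximizers. With Step 3 it shows that $m\max_{\mathbf p}F\to\max J_{\alpha_0}$, and that every subsequential limit of the envelopes maximizes $J_{\alpha_0}$. ∎

*Check: the full comb.* Let $n$ be odd and $T$ a half-integer, and give mass $2/m$ to each even bin. Every edge is then a binomial mean absolute deviation. De Moivre's formula [9] and Stirling's series give, in the window,
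$$
\log f_j=\tfrac12\log\Bigl(1-\frac2m\Bigr)+\frac1{24T}+\frac1{8N}+O(m^{-3})=h+\frac5{m^2}+O(m^{-3}).
$$
This agrees with $J_\alpha(1)=\alpha+5$ and is independent of §4.

## 7. Conclusion

For $N\gg n$, the largest expected discrete total variation is asymptotic to $2\sqrt{Nn/\pi}$, and the law that attains it is selected by the corrections to the half-normal mean. Skewness favors a comb, the fixed sample size favors the uniform law, and the two balance at $N=n^2/48$. The lattice correction moves the expected edge differences to half-integers. In the critical window this restricts the slopes of the envelope and makes it a polygon.

Two questions remain open. One is the position of the wall for even $n$, which the orders computed here do not determine. The other is the range $N=O(n)$, where the edges are no longer close to Gaussian.

## References

[1] N. Banić and N. Elezović, TVOR: Finding discrete total variation outliers among histograms, *IEEE Access* 9 (2021), 1807–1832.

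[2] N. Banić and N. Elezović, Comb test: Histogram uniformity testing based on discrete total variation, *IEEE Signal Process. Lett.* 33 (2026), 3726–3730.

[3] N. Banić and N. Elezović, Comb test under a non-uniform null: Centered total variation and phase-blindness, arXiv:2611.34980.

[4] N. Banić and N. Elezović, Discrete total variation under the multinomial, Part 1: expectation under the uniform null, arXiv:2610.13366.

[5] N. Banić and N. Elezović, Discrete total variation under the multinomial, Part 3: expectation under a general distribution, arXiv:2610.41255.

[6] N. Banić and N. Elezović, Discrete total variation under the multinomial, Part 5: cyclic total variation, arXiv:2611.14735.

[7] A. Braides and M. Cicalese, Surface energies in nonconvex discrete systems, *Math. Models Methods Appl. Sci.* 17 (2007), 985–1037.

[8] A. Braides, E. Voglino and M. Zanardini, Microstructures and anti-phase boundaries in long-range lattice systems, arXiv:2405.06542.

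[9] P. Diaconis and S. Zabell, Closed form summation for classical distributions: variations on a theme of De Moivre, *Statist. Sci.* 6 (1991), 284–302.

[10] N. Elezović, Local binomial expansions with an Appell shift, and the mean absolute deviation of the binomial distribution, arXiv:2607.18494.

[11] J. S. Frame, Mean deviation of the binomial distribution, *Amer. Math. Monthly* 52 (1945), 377–379.

[12] Y. Han, J. Jiao and T. Weissman, Minimax estimation of discrete distributions under $\ell_1$ loss, *IEEE Trans. Inform. Theory* 61 (2015), 6343–6354.

[13] S. Kamath, A. Orlitsky, D. Pichapati and A. T. Suresh, On learning distributions from their samples, *Proc. 28th Conference on Learning Theory* (2015), 1066–1100.

[14] L. Modica and S. Mortola, Un esempio di $\Gamma$-convergenza, *Boll. Un. Mat. Ital. B* (5) 14 (1977), 285–299.
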